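# Two-Sided Local Rademacher Complexity Bounds for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Ding and Bi bounded the local Rademacher complexity of a bounded class by an empirical oscillation and two terms involving uniform covering numbers. We strengthen their inequality and prove a converse for every class, distribution, radius and sample size. The leading term becomes an entropy integral that depends only on pairwise comparisons under the sampling distribution. For classes of VC type with dimension $d$, this integral determines the local complexity up to universal factors and an additive term of order $d\log\log(n/d)/n$. We show that this accuracy is optimal, and we derive a Sudakov minoration with Poisson tails and a faster learning rate.

## 1 Introduction

A learning algorithm selects a hypothesis after seeing a random sample, and its performance depends on how well the hypothesis class can fit noise. Rademacher averages measure this ability. When functions of small risk also have small variance, only a small ball in the class matters, and the Rademacher average of that ball controls the learning rate [3].

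Mendelson [18] estimated these local complexities under particular entropy conditions. Giné and Koltchinskii [8], van der Vaart and Wellner [21], and Lei, Ding and Bi [12] gave general inequalities based on uniform covering numbers. Refinements are known for VC-major classes [2], for finite classes [4] and for distribution-free classification [23]. However, uniform covering numbers describe the least favorable distribution, so they can greatly overestimate the complexity under the actual one. The lower bounds in [8] require a sufficiently large radius, and those in [4] concern extremal examples.

Two-sided results for individual processes come from generic chaining [20]. Building on the Bernoulli theorem of Bednorz and Latała [5], Bednorz and Martynek [6] split an empirical process into a chaining part and a positive part. The positive part is described by covers of sample configurations [19], rather than by distances. Rate-distortion characterizations are available for Gaussian processes [15], Bernoulli processes [17] and canonical processes with log-concave tails [10]. At the small radii relevant to fast rates, empirical processes have Poisson fluctuations, and these results do not say whether distances under the sampling distribution determine the complexity.

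This paper shows that they do, up to a remainder controlled by uniform entropy. Our upper bound contains the main theorem of [12] up to numerical constants, and it has a converse. For classes of VC type, the additive gap between the two bounds is of order $d\log\log(n/d)/n$, whereas the remainder in the classical estimates is of order $d\log(n/d)/n$. Two isometric VC classes show that the gap cannot be reduced.

Section 2 fixes the notation. Section 3 states the bounds and their consequences, and Section 4 treats empirical risk minimization. The proofs are in Section 5, and Section 6 concludes. Standard tools are collected in the appendix.

## 2 Statement of the problem

Let $X_1,X_2,\ldots$ be independent with law $P$, and let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs, independent of the $X_i$. Let $P_n$ be the empirical measure of $X_1,\ldots,X_n$. Throughout, $\mathcal F$ is a countable class of measurable functions with $\|f\|_\infty\le b$. We write
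$$R_n\mathcal F=\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(X_i),\qquad \mathcal F_r=\{f\in\mathcal F:Pf^2\le r\},$$
and assume that $\mathcal F_r$ is nonempty. The letter $C$ denotes universal constants, and $c(\cdot)$ denotes constants depending only on the listed arguments. Relative entropy is written $\mathrm{KL}$ and mutual information $I$.

**Definition 1 (Covering number).** Let $\mathcal N(\epsilon,\mathcal F,L_2(Q))$ be the least number of closed $L_2(Q)$-balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal F$. Put
$$H(\epsilon)=\sup_Q\log\mathcal N(\epsilon/2,\mathcal F,L_2(Q)),$$
where $Q$ ranges over empirical measures of all sizes.

**Definition 2 (Empirical oscillation).**
$$\omega_r(\epsilon)=\mathbb ER_n\{f-g:\ f,g\in\mathcal F_r,\ P_n(f-g)^2\le\epsilon^2\}.$$

**Definition 3 (Soft entropy).** For a finitely supported probability $\mu$ on $\mathcal F$ and a nonnegative cost $\rho$, let
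$$K_\mu[\rho]=-\sum_f\mu(f)\log\sum_g\mu(g)e^{-\rho(f-g)}.$$
With $\phi(x)=\cosh x-1$ and $\rho_t(h)=nP\phi(h/t)$, define
$$\Gamma_\tau(\mathcal F_r)=\frac1n\sup_\mu\int_\tau^\infty K_\mu[\rho_t]\,dt,$$
where $\mu$ ranges over the finitely supported probabilities on $\mathcal F_r$.

The functional $\Gamma_\tau$ is an analogue, with Bennett's cost, of the rate-distortion integrals in [15, 17]. It depends only on the laws of the differences $f-g$ under $P$. For indicator functions, $\rho_t(f-g)=n\phi(1/t)P(f-g)^2$, so it depends only on the metric space $(\mathcal F_r,L_2(P))$.

Ordinary covering numbers bound it. Since $\phi(x)/x^2$ increases on $(0,\infty)$, Lemma A.2(c) gives, for every $\delta>0$ and every $\mu$ on $\mathcal F_r$,
$$K_\mu[\rho_t]\le\min\Big\{\frac{nr}{b^2}\phi\Big(\frac{2b}t\Big),\ \log\mathcal N(\delta,\mathcal F_r,L_2(P))+\frac{n\delta^2}{b^2}\phi\Big(\frac{2b}t\Big)\Big\}.\tag{2.1}$$

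Our aim is to compare $\mathbb ER_n\mathcal F_r$ with $\Gamma_\tau(\mathcal F_r)$ in both directions.

## 3 Estimating local Rademacher complexities

We first state the general bounds and then specialize them to explicit entropy conditions.

### 3.1 Two-sided local Rademacher complexity bounds

The main theorem of Lei, Ding and Bi [12, Theorem 2] states that, for every $\epsilon>0$,
$$\mathbb ER_n\mathcal F_r\le2\mathbb ER_n\{h\in\mathcal F-\mathcal F:P_nh^2\le\epsilon^2\}+\frac{8bH(\epsilon)}n+\sqrt{\frac{2rH(\epsilon)}n}.\tag{3.1}$$
Its last two terms do not depend on $P$. The factor $b$ in the middle term reflects the use of exponential moments only at scales $t\gtrsim b$, where $\rho_t$ is essentially quadratic. A smaller remainder requires the scales $t<b$. The following lemma shows that the complexity accounts for the soft entropy at these scales too, apart from an explicit term.

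**Lemma 1.** *For every finitely supported probability $\mu$ on $\mathcal F_r$ there is a measurable function $\eta\ge0$ such that*
$$K_\mu[\rho_t]\le\eta(t)+H(be^{-2b/t})\mathbf 1_{\{t<b\}}\qquad\text{for all }t>0,$$
*and*
$$\int_0^\infty\eta(t)\,dt+\sup_{t>0}t\eta(t)\le Cn\,\mathbb ER_n\mathcal F_r.$$

**Theorem 2 (Main theorem).** *For all $P,n,r$ and all $\epsilon,\tau>0$,*
$$\mathbb ER_n\mathcal F_r\le2\omega_r(\epsilon)+58\,\Gamma_\tau(\mathcal F_r)+\frac{40\tau}nH\big(2^{-\lfloor b/\tau\rfloor}\epsilon\big).\tag{3.2}$$
*Conversely,*
$$\omega_r(\epsilon)+\Gamma_\tau(\mathcal F_r)\le C\,\mathbb ER_n\mathcal F_r+\frac1n\int_{\min(\tau,b)}^bH(be^{-2b/t})\,dt.\tag{3.3}$$

**Remark 1.** For $\tau\ge2b$, Eq. (2.1) gives $\Gamma_\tau(\mathcal F_r)\le4r/\tau$. Take $\tau=2b+\sqrt{nr/H(\epsilon)}$, or let $\tau\to\infty$ if $H(\epsilon)=0$. Then (3.2) yields (3.1) with the same covering radius and the same leading factor 2, and with larger numerical constants in the last two terms. The choice $\tau=2b$ already replaces the square root in (3.1) by a term that never exceeds $C\,\mathbb ER_n\mathcal F_r$. Choices $\tau\ll b$ can also reduce the remainder, as Corollary 1 shows.

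**Remark 2.** For $\tau\ge b$, the converse follows from the Bernoulli theorem and is a variant of the lower bounds in [6, 17, 20]. The new part is the range $t<b$. There we use a Gibbs coupling with the sample to find an exceptional set of small probability, outside which the complexity controls the exponential cost. Uniform entropy is needed only inside that set. For Gaussian processes, such entropically regularized couplings are studied in [16].

### 3.2 Some examples

Consider the condition
$$H(\epsilon)\le d\log^p(eb/\epsilon),\qquad0<\epsilon\le b.\tag{3.4}$$
Classes satisfying it with $p=1$ are said to be of *VC type*. They include VC classes of sets (Lemma A.7).

**Corollary 1.** *Assume (3.4) and $n\ge16d$, and put $\tau=b/\log(n/d)$. If $p=1$, then for every $P$ and $r$,*
$$\mathbb ER_n\mathcal F_r\le C\Big(\Gamma_\tau(\mathcal F_r)+\frac{bd}n\Big),\qquad\Gamma_\tau(\mathcal F_r)\le C\Big(\mathbb ER_n\mathcal F_r+\frac{bd\log\log(n/d)}n\Big).\tag{3.5}$$
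*If $p>1$, both inequalities hold with the additive term $c(p)\,bd\log^{p-1}(n/d)/n$.*

**Remark 3.** At $r=b^2d/n$, the explicit bounds in [18], [21] and [12, Corollary 1] are of order $bd\log^p(n/d)/n$ under (3.4), whatever the distribution. Corollary 1 identifies the true order well below this level. For $p=1$, its accuracy is optimal by the next theorem. We do not claim optimality for $p>1$.

**Theorem 3.** *Let $d\ge1$ and $n\ge256d$ be integers. There are a finite probability space and two classes of indicator functions $\mathcal F=\{f_\theta\}$ and $\mathcal F'=\{f'_\theta\}$, each of VC dimension at most $2d$, such that:*

1. *$Pf_\theta^2\le d/n$, and $(f_\theta,f_\vartheta)$ has the same law as $(f'_\theta,f'_\vartheta)$, for all $\theta,\vartheta$;*
2. *$\mathbb ER_n\mathcal F\le d/n$, while $\mathbb ER_n\mathcal F'\ge d\log\log(n/d)/(Cn)$.*

Covering numbers under $P$, local entropies, Gaussian widths and chaining functionals built from increments all agree on these two classes. Hence none of them can replace $\Gamma_\tau$ in (3.5) with additive terms of order $o(d\log\log(n/d)/n)$.

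At a single scale, no iterated logarithm is lost.

**Corollary 2 (Sudakov minoration with Poisson tails).** *Let $\mathcal F$ be a class of indicator functions of VC dimension at most $d$, where $d\ge1$. For any $P,n,r$ and $\delta>0$, put $h=\log\mathcal N(\delta,\mathcal F_r,L_2(P))$. Then*
$$\delta\sqrt{\frac hn}+\frac h{n\log\big(e+h/(n\delta^2)\big)}\le C\Big(\mathbb ER_n\mathcal F_r+\frac dn\Big).$$

**Remark 4.** The left side has the order of Bennett's upper bound for $e^h$ functions bounded by 1 and of $L_2(P)$-norm at most $\delta$; see [4]. Unlike the lower bound in [8], Corollary 2 places no condition on $n\delta^2$.

**Corollary 3.** *Assume (3.4) with $p=1$ and $n\ge16d$. Suppose that, for some $D>0$,*
$$\log\mathcal N(\delta,\mathcal F_r,L_2(P))\le D\log(e\sqrt r/\delta),\qquad0<\delta\le\sqrt r.\tag{3.6}$$
*Then*
$$\mathbb ER_n\mathcal F_r\le C\Big(\sqrt{\frac{Dr}n}+\frac{b\,(d+D\log\log(n/d))}n\Big).$$

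**Remark 5.** Condition (3.6) concerns only the measure $P$ and involves neither brackets nor envelopes. The iterated logarithm is necessary, because the class $\mathcal F'$ of Theorem 3 satisfies (3.6) with $r=d/n$ and $D=Cd$.

## 4 Applications to generalization analysis

Now let $P$ be a distribution of input-output pairs, $\mathcal H$ a countable hypothesis class and $\ell$ a loss. Write $\mathcal E(h)=\mathbb E\,\ell(h(X),Y)$. Let $h^*$ minimize $\mathcal E$ over $\mathcal H$, and let $\hat h_n$ be any empirical risk minimizer. The shifted loss class is
$$\mathcal F=\{(x,y)\mapsto\ell(h(x),y)-\ell(h^*(x),y):h\in\mathcal H\}.$$
A function $\psi\ge0$ is *sub-root* if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing.

**Lemma 4 ([3, Theorem 3.3]).** *Suppose that $\|f\|_\infty\le b$ and $Pf^2\le BPf$ on $\mathcal F$. Let $\psi$ be sub-root with positive fixed point $r^*$, and let $\psi(r)\ge B\,\mathbb ER_n\mathcal F_r$ for $r\ge r^*$. Then, for $u>0$, with probability at least $1-e^{-u}$,*
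$$Pf\le2P_nf+\frac{1408\,r^*}B+\frac{(22b+52B)u}n\qquad\text{for all }f\in\mathcal F.$$

**Theorem 5.** *Suppose that the shifted loss class satisfies $\|f\|_\infty\le b$, $Pf^2\le BPf$, condition (3.4) with $p=1$, and condition (3.6) for all $r>0$. If $n\ge16d$ and $u>0$, then with probability at least $1-e^{-u}$,*
$$\mathcal E(\hat h_n)-\mathcal E(h^*)\le c(b,B)\,\frac{d+D\log\log(n/d)+u}n.$$

**Remark 6.** Condition (3.6) holds with $D$ of the order of the doubling dimension of $(\mathcal F,L_2(P))$. When $D=O(d)$, Theorem 5 replaces the factor $\log n$ in the rate of [12] by $\log\log(n/d)$. Under a doubling assumption, Li and Long [13] obtained the square root of a logarithm for noiseless classification. Rates without logarithms are known under bracketing conditions or for estimators restricted to a net [22].

## 5 Proofs

### 5.1 Proofs of the general bounds

Write $Z(h)=\sum_{i\le n}\sigma_ih(X_i)$. For a finite class $G\subseteq\mathcal F_r$, put $S=\mathbb E\max_{f\in G}Z(f)$.

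**Proof of Lemma 1.** Let $G$ be the support of $\mu$, so that $S\le n\mathbb ER_n\mathcal F_r$.

*Step 1: the truncated quadratic cost.* Put $\varphi_t(h)=nP\min(1,h^2/t^2)$ and $L(t)=K_\mu[\varphi_t]$. We claim that
$$\sup_t tL(t)\le\int_0^\infty L(t)\,dt\le CS.\tag{5.1}$$
The first inequality holds because $L$ is nonincreasing.

For the second, fix the sample. Put $\hat\varphi_t(h)=nP_n\min(1,h^2/t^2)$ and $\hat S=\mathbb E_\sigma\max_GZ$. Apply Lemma A.5 to the vectors $(f(X_i))_{i\le n}$ and use its notation. Given $t$, let $k(f)$ be the least $k$ with $\Delta_k(f)\le2^{k/2}t$. The partitions are nested, so the cells $A_{k(f)}(f)$ form a partition of $G$. Draw $f\sim\mu$, and draw $f'$ from $\mu$ conditioned on the cell of $f$.

If $t\ge\Delta_0$, there is a single cell and $\|v_f-v_{f'}\|_2\le\Delta_0$. Otherwise $k(f)\ge1$ for all $f$, and $\|v_f-v_{f'}\|_2^2\le2^{k(f)}t^2$. In this case, give each cell of level $k$ the weight $2^{-2^k-k}$. These weights sum to at most 1, so the Shannon entropy of the cell of $f$ is at most $2\mathbb E_\mu2^{k(f)}$.

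Now use Lemma A.2(c) and
$$\min(1,(x+y+z)^2)\le3x^2+3\min(1,y^2)+3\min(1,z^2)$$
to obtain
$$K_\mu[\hat\varphi_t]\le\frac{3\Delta_0^2}{t^2}\mathbf 1_{\{t\ge\Delta_0\}}+5\,\mathbb E_\mu\sum_{k\ge1}2^k\mathbf 1_{\{t<2^{-(k-1)/2}\Delta_{k-1}(f)\}}+6\,\mathbb E_\mu\sum_i\min\Big(1,\frac{u_{f,i}^2}{t^2}\Big).$$
The integral of the right side over $t>0$ is
$$3\Delta_0+10\,\mathbb E_\mu\sum_{k\ge0}2^{k/2}\Delta_k(f)+12\,\mathbb E_\mu\|u_f\|_1\le C\hat S.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, independence gives $\mathbb Ee^{-\hat\varphi_t(h)}\le e^{-\varphi_t(h)/2}$. By Jensen's inequality and Lemma A.2(b),
$$\mathbb EK_\mu[\hat\varphi_t]\ge K_\mu[\varphi_t/2]\ge L(t)/2.$$
This proves (5.1).

*Step 2: a coupling with the Poisson sample.* Let $W$ and $\nu$ be as in Lemma A.6. On the hyperplane $\sum_f\mu(f)a_f=0$ in $\mathbb R^G$, consider
$$\Psi_t(a)=t\,\mathbb E\log\sum_f\mu(f)e^{(W(f)+a_f)/t}.$$
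Since $\Psi_t(a)\ge\max_f(a_f+t\log\mu(f))$, this function is coercive on the hyperplane and attains its minimum $V(t)$. Jensen's inequality gives $V(t)\ge0$, and the choice $a=0$ gives $V(t)\le2S$.

At a minimizer $a$, define for each finite point configuration $w$ the probability
$$\pi_t(f\mid w)\propto\mu(f)e^{(w(f)+a_f)/t}.$$
We have $\partial\Psi_t/\partial a_f=\mathbb E\pi_t(f\mid W)$. These derivatives sum to 1 and are proportional to $\mu(f)$, so they equal $\mu(f)$. Thus a function $f$ drawn from $\pi_t(\cdot\mid W)$ has law $\mu$, and
$$I(f;W)=\mathbb E\,\mathrm{KL}(\pi_t(\cdot\mid W)\|\mu),\qquad V(t)=\mathbb EW(f)-tI(f;W).$$
For this same coupling, (A.1) gives $V(s)\ge\mathbb EW(f)-sI(f;W)$ for every $s>0$. Hence $V$ is nonincreasing and
$$I(f;W)\le J(t):=\frac{2\,(V(t/2)-V(t))}t.$$
For $0<\alpha<\beta$, the integral telescopes: $\int_\alpha^\beta J(t)\,dt\le2\int_{\alpha/2}^\alpha V(t)\,dt/t$. Therefore
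$$\int_0^\infty J(t)\,dt\le3S,\qquad\sup_ttJ(t)\le4S.\tag{5.2}$$

*Step 3: an exceptional set.* Fix $t$ and the pair $(W,f)$ of Step 2. Given this pair, draw $g$ from the kernel $q(\cdot\mid f)$ that attains $L(t)$ in Lemma A.2(a). Thus
$$\mathbb E\,\mathrm{KL}(q(\cdot\mid f)\|\mu)+\mathbb E\varphi_t(f-g)=L(t).\tag{5.3}$$
Let $\langle\cdot\rangle$ denote the average over $f\sim\pi_t(\cdot\mid W)$, and put $M(x,\sigma)=\langle e^{\sigma f(x)/t}\rangle$. Define
$$A=\{x:|f(x)-g(x)|>t\},\qquad U=\{x:M(x,\sigma)>e^{3+\sigma g(x)/t}\text{ for some }\sigma=\pm1\}.$$
The set $U$ is determined by $(W,g)$. By (5.3), $n\mathbb EP(A)\le L(t)$.

Adding the point $(x,\sigma)$ to $W$ multiplies $\pi_t(f\mid W)$ by $e^{\sigma f(x)/t}/M(x,\sigma)$. The Mecke formula therefore gives, for bounded $\Phi$,
$$\mathbb E\sum_{(x,\sigma)\in W}\Phi(f,x,\sigma)=\mathbb E\int\Phi(f,x,\sigma)\frac{e^{\sigma f(x)/t}}{M(x,\sigma)}\,d\nu.\tag{5.4}$$

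Take $\Phi=\sigma f(x)/t$. The left side is at most $2S/t$. By convexity of $y\log y$, the right side is at least $\mathbb E\int\log M\,d\nu$. With $\kappa(x)=\log M(x,1)+\log M(x,-1)$, this says that
$$n\,\mathbb EP\kappa\le4S/t.$$

Fix $x$ and put $\xi=(f(x)-\langle f(x)\rangle)/t$. Then $\kappa(x)=\log\langle e^\xi\rangle+\log\langle e^{-\xi}\rangle$, and both summands are nonnegative. Moreover,
$$\log M(x,\sigma)-\frac{\sigma g(x)}t=\log\langle e^{\sigma\xi}\rangle-\sigma\xi+\frac{\sigma(f(x)-g(x))}t.$$
So $x\in U$ implies that $\kappa(x)>1$, or $|\xi|>1$, or $x\in A$.

If $\kappa(x)\le1$, then $e^y-1\le2y$ on $[0,1]$ gives $\langle\phi(\xi)\rangle\le\kappa(x)$. Since $\phi(1)>1/2$, it follows that $\langle\mathbf 1_{\{|\xi|>1\}}\rangle\le2\kappa(x)$. In all cases, then, the event that $\kappa(x)>1$ or $|\xi|>1$ has probability at most $2\kappa(x)$ given $W$. Integrating over $x$ yields
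$$n\,\mathbb EP(U)\le8S/t+L(t).\tag{5.5}$$

*Step 4: the cost outside $U$.* Let $N_A$ count the points $(x,\sigma)\in W$ with $x\in A$. Apply (5.4) with $\Phi(f,x,\sigma)=\sum_gq(g\mid f)\mathbf 1_{\{|f(x)-g(x)|>t\}}$. By the definition of $U$,
$$\mathbb EN_A\ge e^{-3}\,n\,\mathbb EP\big[\mathbf 1_{A\setminus U}\cosh((f-g)/t)\big].$$

For a deterministic pair $(f,g)$, the count $N_A$ is Poisson with mean $nP(A)$, so $\mathbb E\exp(N_A-(e-1)nP(A))=1$. Apply (A.2) with reference law $\mu(f)q(g\mid f)$ and conditional law $\pi_t(f\mid W)q(g\mid f)$. For our random pair, this gives
$$\mathbb EN_A\le I(f;W)+(e-1)\,n\mathbb EP(A)\le J(t)+2L(t).$$
Outside $A$ we use $\phi(y)\le y^2$ for $|y|\le1$, together with (5.3). Altogether,
$$n\,\mathbb EP\big[\mathbf 1_{U^c}\,\phi((f-g)/t)\big]\le L(t)+e^3(J(t)+2L(t)).\tag{5.6}$$

*Step 5: the cost inside $U$.* Put $\delta=be^{-b/t}$. Given $(W,g)$, use Lemma A.3 to partition $G$ into at most $e^{H(\delta)}$ cells of $L_2(P(\cdot\mid U))$-diameter at most $\delta$. If $P(U)=0$, use a single cell. Let $T$ consist of $W$, $g$ and the cell containing $f$. By the chain rule and (5.3),
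$$I(f;T)\le I(f;W)+I(f;g\mid W)+H(\delta)\le J(t)+L(t)+H(\delta).$$

Let $f'$ be a conditionally independent copy of $f$ given $T$. On $U^c$, use
$$\phi\Big(\frac{f-f'}{2t}\Big)\le\frac12\phi\Big(\frac{f-g}t\Big)+\frac12\phi\Big(\frac{f'-g}t\Big).$$
Since $(f',T)$ has the same law as $(f,T)$, Eq. (5.6) applies to both terms. On $U$, we use that $|f-f'|\le2b$ and that $f$ and $f'$ lie in the same cell:
$$nP\Big[\mathbf 1_U\,\phi\Big(\frac{f-f'}{2t}\Big)\Big]\le nP(U)\frac{\delta^2\phi(b/t)}{4b^2}\le\frac{nP(U)}8e^{-b/t}.$$
By (5.5), the expectation of this is at most $(S/t)e^{-b/t}+L(t)\le S/b+L(t)$. Lemma A.2(c) now gives
$$K_\mu[\rho_{2t}]\le C(J(t)+L(t))+S/b+H(be^{-b/t}).$$

For $t<b$ we may therefore take $\eta(t)=C(J(t/2)+L(t/2))+S/b$. For $t\ge b$ we take $\eta(t)=3L(t)$. This is valid by Lemma A.2(b), because $\phi(y)\le3\min(1,y^2)$ for $|y|\le2$. Eqs. (5.1) and (5.2) give the required bounds on $\eta$. ∎

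**Proof of Theorem 2.** Integrate Lemma 1 over $t\ge\tau$, take the supremum over $\mu$, and note that $\omega_r(\epsilon)\le2\mathbb ER_n\mathcal F_r$. This proves (3.3).

For (3.2) we combine randomized chaining in the spirit of [1] with an enlarged ghost sample [7], an offset bound [14], and the covering and contraction argument of [12]. By monotone convergence, it suffices to bound $S$ for finite $G\subseteq\mathcal F_r$.

Put $m=4^{\lfloor b/\tau\rfloor}$. Let $(X_{ik})_{i\le n,\,k\le m}$ be independent with law $P$, and realize the sample as $X_i=X_{ik_i}$, where the $k_i$ are independent uniform indices. Let $f$ maximize $Z$ over $G$, with ties broken in a fixed order, and let $\mu$ be its law.

For $j\ge1$, put $t_j=2^j\tau$ and $K_j=K_\mu[\rho_{t_j}]$, and let $q_j$ be the kernel attaining $K_j$ in Lemma A.2(a). Given all the variables above, draw $g_j\sim q_j(\cdot\mid f)$ independently. Write $\Gamma=\Gamma_\tau(\mathcal F_r)$. Since $K_\mu[\rho_t]$ is nonincreasing in $t$,
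$$\sum_{j\ge1}t_jK_j\le2n\Gamma.\tag{5.7}$$

*The chain.* For deterministic $h$ and $s>0$,
$$\mathbb Ee^{Z(h)/s}=(1+P\phi(h/s))^n\le e^{\rho_s(h)}.$$
Take $s=t_j+t_{j+1}=3t_j$. Convexity gives
$$\rho_s(g_j-g_{j+1})\le\rho_{t_j}(f-g_j)+\rho_{t_{j+1}}(f-g_{j+1}).$$
Hence (A.2), with reference law $\mu\otimes\mu$, yields $\mathbb EZ(g_j-g_{j+1})\le3t_j(K_j+K_{j+1})$. As $j\to\infty$, we have $q_j(\cdot\mid f)\to\mu$, so $\mathbb EZ(g_j)\to0$. Summing and using (5.7), we obtain
$$\mathbb EZ(g_1)\le9n\Gamma.\tag{5.8}$$

*The last link.* Now put $s=20\tau$, $H_0=H(\epsilon/\sqrt m)$ and $\hat\rho(h)=m^{-1}\sum_{i,k}\phi(h(X_{ik})/s)$. Given the array $(X_{ik})$, the conditional expectation of $e^{Z(h)/s}$ is at most $e^{\hat\rho(h)}$.

By Lemma A.3, partition $G$ into at most $e^{H_0}$ cells of diameter at most $\epsilon/\sqrt m$ for the empirical measure of the array. These cells have $L_2(P_n)$-diameter at most $\epsilon$. For a cell $A$ and $g\in G$, let $f_{A,g}$ minimize $\hat\rho(\,\cdot-g)$ over $A$. These choices depend only on the array, so
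$$Y_g=\max_A\big[Z(f_{A,g}-g)/s-\hat\rho(f_{A,g}-g)\big]-H_0$$
satisfies $\mathbb Ee^{Y_g}\le1$.

Let $h=f-g_1$, and let $A$ be the cell of $f$. Then
$$Z(h)\le Z(f-f_{A,g_1})+s\,(Y_{g_1}+H_0+\hat\rho(h)),$$
and (A.2) gives
$$\mathbb EZ(h)\le n\omega_r(\epsilon)+s\big(H_0+\mathbb E\,\mathrm{KL}(q_1(\cdot\mid f)\|\mu)+\mathbb E\hat\rho(h)\big).\tag{5.9}$$

The unselected points of the array are independent of $h$, so they contribute $(1-1/m)\mathbb E\rho_s(h)$ to $\mathbb E\hat\rho(h)$. For the selected points, note that $\phi(\cdot/s)$ has Lipschitz constant $s^{-1}\sinh(2b/s)$ on $[-2b,2b]$, and that $\mathbb E\max_{G-G}Z=2S$. Lemma A.4 gives
$$\mathbb E\sum_{i\le n}\phi(h(X_i)/s)\le\mathbb E\rho_s(h)+4s^{-1}\sinh(2b/s)\,S.$$
With $k=\lfloor b/\tau\rfloor$ we have $\sinh(2b/s)\le\sinh((k+1)/10)\le4^k/8=m/8$. Therefore
$$s\,\mathbb E\hat\rho(h)\le s\,\mathbb E\rho_s(h)+S/2.$$

Since $\rho_s\le\rho_{t_1}$, Eq. (5.9) becomes
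$$\mathbb EZ(h)\le n\omega_r(\epsilon)+20\tau H_0+20\tau K_1+S/2.$$
By (5.7), $20\tau K_1\le20n\Gamma$. Adding (5.8) gives $S\le n\omega_r(\epsilon)+20\tau H_0+29n\Gamma+S/2$, which proves (3.2). ∎

### 5.2 Proofs of the explicit bounds

**Proof of Corollary 1.** Let $\lambda=\log(n/d)>e$ and $\epsilon=be^{-\lambda}$. The Cauchy–Schwarz inequality gives $\omega_r(\epsilon)\le\epsilon=bd/n$. Also,
$$\tau H(2^{-\lfloor\lambda\rfloor}\epsilon)\le\frac{bd}\lambda(1+2\lambda)^p\le3^pbd\,\lambda^{p-1}.$$
This gives the upper bounds. For the converse,
$$\int_\tau^bH(be^{-2b/t})\,dt\le3^pbd\int_{1/\lambda}^1u^{-p}\,du.$$
The last integral equals $\log\lambda$ if $p=1$ and is at most $\lambda^{p-1}/(p-1)$ if $p>1$. ∎

**Proof of Theorem 3.** Put $q_j=2^{8^j}$ and $N_j=q_j^2+q_j+1$ for $j\ge1$. Let $k\ge1$ be the largest integer with $q_k\le n/d$. Then $k\ge\log\log(n/d)/C$. Take a rooted tree of depth $k$ in which each vertex of depth $j-1$ has $N_j$ children. The number of vertices of depth $j-1$ is at most $\prod_{i<j}q_i^3\le q_j^{1/2}$.

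*Two models.* Give each vertex of depth $j-1$ its own block of points, each of weight $q_j^{-3}$. Assign a subset of the block to each child in one of two ways.

- In the first model, the block is the projective plane of order $q_j$, and the children receive its $N_j$ lines.
- In the second model, the block consists of a central point and $N_j$ disjoint petals of $q_j$ points each. Every child receives the central point and its own petal.

For a leaf $\theta$, let $A_\theta$ be the union of the sets assigned along the path to $\theta$. In both models each assigned set has $q_j+1$ points, and the sets of two siblings share exactly one point. Hence the weights of $A_\theta$ and of $A_\theta\cap A_\vartheta$ are the same in both models.

The total weight is at most $2\sum_jq_j^{-1/2}\le1$ in the first model and at most $2\sum_{j\le k}q_j^{1/2}\le q_k/4$ in the second. Take $d$ disjoint copies of each model. Give every point its weight divided by $n$ as probability, and put the remaining mass on one extra point.

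Let $\mathcal F$ consist of the indicators of unions of $d$ sets $A_\theta$, one from each copy of the first model. Define $\mathcal F'$ likewise from the second model. All members of $\mathcal F$ vanish outside a common set of probability at most $d/n$. This proves assertion 1 and the bound $\mathbb ER_n\mathcal F\le d/n$.

*VC dimension.* Work in one copy of either model. Let $x$ and $y$ lie in the blocks of distinct vertices $v$ and $w$. If $v$ and $w$ are incomparable, no $A_\theta$ contains both points. If $w$ is a descendant of $v$, then $y\in A_\theta$ determines the child of $v$ on the path to $\theta$, and so determines whether $x\in A_\theta$. A shattered set therefore lies in a single block. There, two distinct points belong to at most one assigned set, so no three points are shattered. Thus both classes have VC dimension at most $2d$.

Lemma A.7, applied to $P$ conditioned on the common support of $\mathcal F$, gives (3.6) with $r=d/n$ and $D=Cd$. By isometry the same holds for $\mathcal F'$, as stated in Remark 5.

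*Lower bound.* Let $W$ be the Poisson sample of Lemma A.6. In each copy of the second model, descend from the root, always choosing the child whose petal has the largest signed count. Different blocks are independent, so each central point met contributes mean zero.

At step $j$ the petals have weight $w=q_j^{-2}$. Their signed counts $Y_1,\ldots,Y_{N_j}$ are independent, and $\Pr(Y_i\ge1)\ge we^{-w}/2\ge w/3$. Hence
$$\mathbb E\max_iY_i\ge1-e^{-N_jw/3}-\mathbb E\max(-Y_1,0)\ge1-e^{-1/3}-w/2\ge\tfrac14.$$
Summing over steps and copies gives $2n\,\mathbb ER_n\mathcal F'\ge\mathbb E\max_{\mathcal F'}W\ge dk/4$. ∎

**Proof of Corollary 2.** We may assume that $N=e^h\ge2$. A maximal $\delta$-separated set is a cover, so $\mathcal F_r$ contains $N$ functions at mutual distances at least $\delta$. Let $\mu$ be uniform on them. Put $u=h/(n\delta^2)$ and choose $t$ with $\phi(1/t)=u$. Then $\rho_t(f-g)\ge h$ for distinct $f,g$ in the support, so
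$$K_\mu[\rho_t]\ge-\log\frac{2N-1}{N^2}\ge\frac h3.$$
Lemmas 1 and A.7, with $b=1$, give $th\le C(n\mathbb ER_n\mathcal F_r+d)$. The claim follows from
$$1/t=\operatorname{arccosh}(1+u)\le\min\{\sqrt{2u},\,2\log(e+u)\}.\qquad∎$$

**Proof of Corollary 3.** Put $u=nr\phi(2b/t)/(b^2D)$. If $u\le1$, the first bound in (2.1) gives $K_\mu[\rho_t]\le Du$. If $u>1$, the second bound with $\delta=\sqrt{r/u}$ gives $K_\mu[\rho_t]\le D(2+\frac12\log u)$. In both cases $K_\mu[\rho_t]\le3D\log(1+u)$.

Let $a^2=2e^2nr/D$. Since $\phi(y)\le y^2e^y/2$ for $y\ge0$,
$$\log(1+u)\le\log(1+a^2/t^2)+(2b/t)\mathbf 1_{\{t<b\}}.$$
The first term has integral $\pi a$ over $(0,\infty)$. For $\tau=b/\log(n/d)$ we thus obtain
$$n\Gamma_\tau(\mathcal F_r)\le3D\big(\pi a+2b\log\log(n/d)\big).$$
Corollary 1 completes the proof. ∎

### 5.3 Proof of the generalization bound

**Proof of Theorem 5.** Put $d'=d+D\log\log(n/d)$, so that $d'\ge D$. By Corollary 3, the sub-root function $\psi(r)=CB(\sqrt{Dr/n}+bd'/n)$ satisfies the hypothesis of Lemma 4. Its fixed point is at most $c(b,B)\,d'/n$. Apply Lemma 4 to the shifted loss of $\hat h_n$, whose empirical mean is nonpositive. ∎

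## 6 Conclusions

We have extended the inequality of Lei, Ding and Bi to a two-sided estimate for each distribution, in which uniform covering numbers enter only the remainders. For classes of VC type, pairwise comparisons under the sampling distribution determine the local Rademacher complexity at every radius, up to universal factors and an additive term of the optimal order $d\log\log(n/d)/n$. The optimal remainder under faster entropy growth is not determined here.

## Appendix A Lemmas

The first lemma is the Gibbs variational principle. Its second assertion follows from the first by Jensen's inequality.

**Lemma A.1.** *For a probability $\beta$ on a finite set and real numbers $y_a$,*
$$\log\sum_a\beta(a)e^{y_a}=\max_\alpha\Big[\sum_a\alpha(a)y_a-\mathrm{KL}(\alpha\|\beta)\Big],\tag{A.1}$$
*with maximizer $\alpha(a)\propto\beta(a)e^{y_a}$. Suppose that the $Y_a$ are integrable functions of some random data with $\mathbb Ee^{Y_a}\le1$, and that the index $\hat a$ has conditional law $\alpha$ given the data. Then*
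$$\mathbb EY_{\hat a}\le\mathbb E\,\mathrm{KL}(\alpha\|\beta).\tag{A.2}$$

**Lemma A.2.** *Let $f\sim\mu$.*

*(a) $K_\mu[\rho]=\min_q\mathbb E[\mathrm{KL}(q(\cdot\mid f)\|\mu)+\rho(f-g)]$, where $g\sim q(\cdot\mid f)$. The minimum is attained at $q(g\mid f)\propto\mu(g)e^{-\rho(f-g)}$.*

*(b) $K_\mu$ is monotone in the cost, and $K_\mu[a\rho]\le aK_\mu[\rho]$ for $a\ge1$.*

*(c) If $f'$ is a conditionally independent copy of $f$ given $T$, then $K_\mu[\rho]\le I(f;T)+\mathbb E\rho(f-f')$. In particular, $K_\mu[\rho]\le\log N+s$ if the support of $\mu$ splits into $N$ cells within which all costs are at most $s$.*

*Proof.* Part (a) is (A.1), and (b) follows from (a). In (c), $f'$ has law $\mu$, so (a) gives $K_\mu[\rho]\le I(f;f')+\mathbb E\rho(f-f')$. Data processing gives $I(f;f')\le I(f;T)$. For the last assertion, let $T$ be the cell of $f$. ∎

**Lemma A.3.** *For every finite $G\subseteq\mathcal F$, every probability $Q$ and every $\epsilon>0$, there is a partition of $G$ into at most $e^{H(\epsilon)}$ cells of $L_2(Q)$-diameter at most $\epsilon$. It can be chosen measurably in $Q$.*

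*Proof.* For empirical $Q$, use an $\epsilon/2$-cover of $\mathcal F$. For general $Q$, take empirical measures under which all pairwise distances in $G$ converge to those under $Q$. Since $G$ has finitely many partitions, one partition serves infinitely many of these measures, and hence serves $Q$. For measurability, choose the first valid partition in a fixed list. ∎

**Lemma A.4 (Symmetrization and contraction [3]).** *If $\chi$ is $a$-Lipschitz on an interval containing the ranges of the functions in a finite class $\mathcal G$, then*
$$\mathbb E\max_{h\in\mathcal G}(P_n-P)(\chi\circ h)\le2a\,\mathbb ER_n\mathcal G.$$

The next statement combines the Bernoulli theorem [5, Theorem 1.1] with Talagrand's majorizing measure theorem [20].

**Lemma A.5.** *Let $(z_f)_{f\in G}$ be a finite family in $\mathbb R^n$, and let $\hat S=\mathbb E_\sigma\max_f\sum_i\sigma_iz_{f,i}$. There are decompositions $z_f=u_f+v_f$ and nested partitions $\mathcal A_k$ of $G$, with $\mathcal A_0=\{G\}$ and $|\mathcal A_k|\le2^{2^k}$, such that*
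$$\|u_f\|_1+\sum_{k\ge0}2^{k/2}\Delta_k(f)\le C\hat S\qquad\text{for all }f\in G.$$
*Here $A_k(f)$ is the cell of $\mathcal A_k$ containing $f$, and $\Delta_k(f)$ is the Euclidean diameter of $\{v_g:g\in A_k(f)\}$.*

**Lemma A.6 (Poisson sample).** *Let $N$ be an independent Poisson variable with mean $n$. Put $W=\sum_{i\le N}\delta_{(X_i,\sigma_i)}$ and $W(f)=\sum_{i\le N}\sigma_if(X_i)$. Then $W$ is a Poisson process with intensity $\nu=nP\otimes\frac12(\delta_1+\delta_{-1})$. For bounded measurable $\Psi$, it satisfies the Mecke formula*
$$\mathbb E\sum_{y\in W}\Psi(y,W)=\int\mathbb E\Psi(y,W+\delta_y)\,\nu(dy),$$
*where points are counted with multiplicity. For finite $G$, $\mathbb E\max_{f\in G}W(f)\le2n\,\mathbb ER_nG$.*

*Proof.* For the Mecke formula, see [11, Theorem 4.1]. The sequence $S_k=\mathbb E\max_G\sum_{i\le k}\sigma_if(X_i)$ is nondecreasing and subadditive, so $S_k\le(1+k/n)S_n$. Average over $k=N$. ∎

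**Lemma A.7 (Haussler [9]).** *Let $\mathcal F$ be a class of indicator functions of VC dimension at most $d$, where $d\ge1$. For every probability $Q$ and $0<\delta\le1$,*
$$\mathcal N(\delta,\mathcal F,L_2(Q))\le e(d+1)(2e/\delta^2)^d.$$
*In particular, $H(\epsilon)\le Cd\log(e/\epsilon)$ for $0<\epsilon\le1$.*
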